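# The two formulations of the k-node-connected subgraph problem: Tight gaps for cutting planes and semidefinite relaxations

Claude

*Autonomous unpublished manuscript*

**Keywords:** k-node-connected graph, Polytope, Split cuts, Lasserre hierarchy, Separation

## Abstract

Mahjoub, Diarrassouba, Mahjoub and Taktak showed that the k-node-connected subgraph problem keeps its integer solutions when the node-cut inequalities are restricted to those that delete $k-1$ nodes. In this paper we determine how much this restriction loses, for $k\ge3$ and nonnegative weights. We study the worst-case ratio, on graphs with $n$ nodes, between the linear programming bound of the full formulation and the bound obtained from the restricted one. For fixed $k$ and $n\to\infty$, this ratio tends to $k-1$. After $r\le k-2$ rounds of Chvátal–Gomory cuts or of split cuts, it tends to $(k-1)/(r+1)$. At level $t$ of the Lasserre hierarchy it is $\Theta(1+k/(1+t^2/n^2))$ whenever $n\ge4k$. We also show that, when $k$ is part of the input, the restricted relaxation is NP-hard to separate and has no extended formulation of polynomial size.

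## 1. Introduction

A network survives $k-1$ node failures if it stays connected whichever $k-1$ nodes break down. The most direct model of this requirement imposes connectivity in each failure scenario. A richer model also prescribes how many links must remain across each cut after fewer failures. Both models accept the same networks, but they may give very different lower bounds. This paper deals with the size of that difference, and with the work a general-purpose method needs to remove it.

Given a graph $G=(V,E)$ with edge weights $c$, the *k-node-connected subgraph problem* (kNCSP) asks for a k-node-connected spanning subgraph of minimum weight. Its polyhedral study goes back to Grötschel and Monma (1990). Mahjoub, Diarrassouba, Mahjoub, and Taktak (2017) give two formulations. The first, with linear relaxation $P(G,k)$, contains the cut inequalities and all the node-cut inequalities. The second, with relaxation $Q(G,k)$, keeps the cut inequalities and only the node-cut inequalities that delete $k-1$ nodes. Their Theorem 1 states that the integer solutions are the same. They also exhibit a point of $Q(G,3)\setminus P(G,3)$, without quantifying the difference.

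Belgi and Nutov (2026) prove that, for nonnegative weights, the optimum of the kNCSP is at most 23 times the minimum over $P(G,k)$. They also show that replacing every positive right-hand side by one can weaken this bound by an unbounded factor. That relaxation lacks the cut inequalities and is weaker than $Q(G,k)$.

Related questions have been studied for covering problems. Bodur, Del Pia, Dey, and Molinaro (2019) give lower bounds on the split rank that are logarithmic in the integrality gap. Bienstock and Zuckerberg (2004) consider the system $\sum_{j\ne i}x_j\ge1$, $i=1,\dots,N$, whose 0–1 solutions satisfy $\sum_jx_j\ge2$. The Lasserre level needed to derive this inequality is $\Omega(\sqrt N)$ (Kurpisz, 2019) and $O(\sqrt N\log N)$ (Kurpisz, Potechin, & Wirth, 2021). In our setting, their system corresponds to one node-cut inequality with right-hand side 2.

In this article, we give matching upper and lower bounds on the loss caused by the second formulation. For Chvátal–Gomory and split cuts, we find the exact limit of the worst-case ratio after each round, also when further deletion sizes are retained. In particular, $k-2$ rounds are necessary and sufficient to recover $P(G,k)$ on all graphs. For the Lasserre hierarchy, we find the ratio up to absolute constants at every level, for all $k\ge3$ and $n\ge4k$. For large $k$, bringing it down to 2 takes $\Theta(n\sqrt k)$ levels. These lower bounds hold on complete graphs with weights 0 and 1.

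Section 2 presents the formulations and our instances. Section 3 treats cutting planes, and Section 4 the Lasserre hierarchy. Section 5 deals with separation and formulation size, and Section 6 concludes.

We end this section with some notation. Throughout, $k\ge3$ and $G$ is a simple k-node-connected graph with $n\ge k+1$ nodes. For $F\subseteq E$, we write $x(F)=\sum_{e\in F}x(e)$. Let $Z\subset V$ with $|Z|\le k-1$, and let $\emptyset\ne W\subsetneq V\setminus Z$. The *node-cut* $\delta_{G\setminus Z}(W)$ is the set of edges between its two *sides* $W$ and $V\setminus(W\cup Z)$. Its *demand* is $k-|Z|$. We allow $Z=\emptyset$, so ordinary cuts are the node-cuts of demand $k$.

## 2. Formulations

### 2.1. Relaxations and their ratio

Let $D\subseteq\{1,\dots,k\}$ contain 1 and $k$. We denote by $Q_D(G,k)$ the polytope given by

$$0\le x(e)\le1\quad\text{for all }e\in E,\tag{1}$$

$$x(C)\ge d\quad\text{for all }d\in D\text{ and all node-cuts }C\text{ of demand }d.\tag{2}$$

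The choice $D=\{1,\dots,k\}$ gives $P(G,k)$, and $D=\{1,k\}$ gives $Q(G,k)$. We write $Q_D$, $P$ and $Q$ when $G$ and $k$ are clear.

Let $\mathcal R$ be a relaxation of the kNCSP, defined for every graph, and let $v(\mathcal R,c)=\min\{cx: x\in\mathcal R\}$. The *ratio* $\rho_n(\mathcal R)$ is the least $\alpha$ such that

$$v(P,c)\le\alpha\,v(\mathcal R,c)$$

for all graphs on $n$ nodes and all $c\ge0$. By the theorem of Belgi and Nutov quoted above, the integrality gap of $\mathcal R$ lies between $\rho_n(\mathcal R)$ and $23\rho_n(\mathcal R)$. Our proofs do not use that theorem.

The first lemma isolates a deletion argument used by Mahjoub et al. (2017) and by Belgi and Nutov (2026).

**Lemma 1.** *Let $C$ be a node-cut of demand $d$, let $J\subseteq C$, and let $1\le a\le d-|J|$. Then $C\setminus J$ contains a node-cut of demand $a$.*

**Proof.** We move $d-a$ nodes from the sides to $Z$, one at a time. Before each move we have $|Z|\le k-2$, so some side has at least two nodes. If an edge of $J$ is still in the node-cut, we move its endnode on that side. Otherwise we move any node of that side. Both sides stay nonempty, and no edge of $J$ remains at the end. □

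The next lemma uses truncated scaling, as in the rounding of knapsack-cover relaxations (Carr, Fleischer, Leung, & Phillips, 2000).

**Lemma 2.** *Let $\alpha\ge1$. Suppose that every $x\in\mathcal R$ satisfies (1), and satisfies $x(C)\ge d/\alpha$ for every $d\in\{1,\dots,k\}$ and every node-cut $C$ of demand $d$. Then $\rho_n(\mathcal R)\le\alpha$.*

**Proof.** Let $x\in\mathcal R$ and $x'(e)=\min\{1,\alpha x(e)\}$. Consider a node-cut $C$ of demand $d$, and let $J=\{e\in C: x'(e)=1\}$. If $|J|\ge d$, then $x'(C)\ge d$. Otherwise Lemma 1 gives $\alpha x(C\setminus J)\ge d-|J|$, and again $x'(C)\ge d$. Thus $x'\in P$, and $cx'\le\alpha cx$. □

### 2.2. A family of instances

Let $1\le p\le k-1$. A *$p$-instance* is built on a partition $(U,A,B)$ of $V$ with $|U|=k-p$ and $|A|,|B|\ge k+1$. The sets $U\cup A$ and $U\cup B$ are cliques, whose edges have weight 0 and are called *free*. The other edges, called *links*, join $A$ to $B$ and have weight 1. We require the set $M$ of links to contain a matching of size $p$.

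For $Y\subseteq A\cup B$, let $M_Y$ be the set of links with no endnode in $Y$. Let $\Phi$ be the set of points of $[0,1]^E$ that equal 1 on all the free edges.

**Lemma 3.** *In a $p$-instance, the inequalities*

$$x(M_Y)\ge d,\qquad 1\le d\le p,\quad Y\subseteq A\cup B,\quad |Y|=p-d,\tag{3}$$

*are node-cut inequalities of demand $d$. Every other node-cut inequality holds on all of $\Phi$. Moreover, $v(P,c)$ and the optimum of the kNCSP both equal $p$.*

**Proof.** Consider a node-cut of demand $d=k-|Z|$. Each of the two cliques has at least $d+1$ nodes outside $Z$. If one of them meets both sides, then the node-cut contains at least $d$ free edges. Otherwise $U\subseteq Z$ and the sides are $A\setminus Z$ and $B\setminus Z$. This gives (3) with $Y=Z\setminus U$.

The free edges together with a matching of $p$ links satisfy (3), so they form a solution of weight $p$. On the other hand, (3) with $Y=\emptyset$ reads $cx\ge p$. □

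In particular, every relaxation has ratio at least 1 when $n\ge4k$.

## 3. Chvátal–Gomory and split cuts

The *Chvátal closure* $\mathrm{CG}(\mathcal R)$ of a polytope $\mathcal R$ is obtained by adding $\pi x\ge\lceil\beta\rceil$ whenever $\pi$ is integral and $\pi x\ge\beta$ is valid for $\mathcal R$. The *split closure* $\mathrm{SC}(\mathcal R)$ is the intersection, over all integral $(\pi,\pi_0)$, of the sets

$$\operatorname{conv}\{x\in\mathcal R:\ \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}.\tag{4}$$

Both operators are monotone and keep all the integer points, and $\mathrm{SC}(\mathcal R)\subseteq\mathrm{CG}(\mathcal R)$. A superscript $r$ denotes $r$ successive applications.

**Theorem 1.** *Let $r\ge0$ and*

$$\alpha=\max\Big\{1,\ \max_{a<b}\frac{b-1}{a+r}\Big\},$$

*where $a<b$ ranges over the pairs of consecutive elements of $D$. Then, for $n\ge4k$,*

$$\Big(1-\frac{3k}{n}\Big)\alpha\ \le\ \rho_n(\mathrm{SC}^r(Q_D))\ \le\ \rho_n(\mathrm{CG}^r(Q_D))\ \le\ \alpha .$$

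*The last two inequalities hold for all $n\ge k+1$.*

**Proof.** We start with the upper bound. Suppose that a polytope satisfies (1) and all the inequalities of demand $a<k$. Let $C$ be a node-cut of demand $a+1$, so that $|C|\ge2$. By Lemma 1, $x(C\setminus\{e\})\ge a$ is valid for every $e\in C$. Summing gives $x(C)\ge a|C|/(|C|-1)>a$. Hence $x(C)\ge a+1$ holds in the Chvátal closure.

Now let $x\in\mathrm{CG}^r(Q_D)$, and let $C$ have demand $d<k$. Take consecutive $a,b\in D$ with $a\le d<b$. By the above and Lemma 1,
$$x(C)\ge\min\{d,a+r\}\ge d/\alpha .$$
The inequalities of demand $k$ hold as well, so Lemma 2 applies.

For the lower bound, we may assume that $\alpha=(b-1)/(a+r)>1$ for some consecutive $a,b\in D$. Take a $p$-instance on the complete graph, with $p=b-1$ and $|A|,|B|\ge q=\lfloor(n-k)/2\rfloor$. Note that $q\ge n/3\ge k+1$. For $j\ge0$, let $K_j$ be the polytope of the points $x\in\Phi$ such that

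$$\sum_{e\in M_Y}\min\{x(e),\tfrac12\}\ge a+j\quad\text{for all }Y\subseteq A\cup B\text{ with }|Y|\le k-2.\tag{5}$$

Every element of $D$ not exceeding $p$ is at most $a$. So Lemma 3 gives $K_0\subseteq Q_D$.

**Claim 1.** $K_{j+1}\subseteq\mathrm{SC}(K_j)$.

**Proof.** Fix an integral $(\pi,\pi_0)$ and $x\in K_{j+1}$. We show that $x$ lies in the set (4) for $\mathcal R=K_j$.

The point $x$ is a convex combination of points obtained by replacing each component in $(\frac12,1)$ by $\frac12$ or by 1. These points lie in $K_{j+1}$. We may therefore assume that $x$ has no component in $(\frac12,1)$. We may also assume that $\pi_0<\pi x<\pi_0+1$. Let
$$S=\{e\in M:\ \pi(e)\ne0,\ x(e)\le\tfrac12\}.$$

Suppose first that $x(S)\le1$. Consider the points that are 0–1 on $S$ and agree with $x$ elsewhere. They lie in $K_j$, since the left-hand sides of (5) decrease by at most $x(S)$. They are integral on the support of $\pi$, so they satisfy the disjunction. Their convex hull contains $x$.

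Suppose now that $x(S)>1$. Let $u(e)=\operatorname{sign}(\pi(e))\,x(e)/x(S)$ for $e\in S$, and $u(e)=0$ otherwise. Then $x\pm u\in\Phi$ and $\|u\|_1=1$, so $x\pm u\in K_j$. Moreover $\pi u\ge1$, so both points satisfy the disjunction. Their midpoint is $x$. □

By Claim 1, $K_r\subseteq\mathrm{SC}^r(Q_D)$. Each node meets at most $|M|/q$ links. Hence every set $M_Y$ in (5) has size at least
$$N'=\Big(1-\frac{k-2}{q}\Big)|M|\ \ge\ q(q-k+2)\ >\ 2k .$$
As $a+r<k$, we have $(a+r)/N'\le\frac12$. The point of $\Phi$ with this value on every link thus lies in $K_r$. Its weight is at most $(a+r)/(1-3k/n)$, whereas $v(P,c)=b-1$. □

**Corollary 1.** *For fixed $k$ and $0\le r\le k-2$, the ratios of $\mathrm{CG}^r(Q)$ and $\mathrm{SC}^r(Q)$ both tend to $(k-1)/(r+1)$ as $n\to\infty$. For either closure, the least number of rounds that brings $Q(G,k)$ inside $P(G,k)$ for all $G$ is $k-2$.*

**Proof.** Apply Theorem 1 with $D=\{1,k\}$. The first part of its proof shows that all the demands are recovered after $k-2$ rounds. □

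The proof of Theorem 1 of Mahjoub et al. (2017) gains one unit of demand in each induction step. By Corollary 1, a round of all the split cuts does no better in the worst case.

**Corollary 2.** *Let $\alpha\ge1$ be an integer. The least size of a set $D$ with $\rho_n(Q_D)\le\alpha$ for all $n$ is the least $\ell$ such that $1+\alpha+\dots+\alpha^{\ell-1}\ge k$. In particular, ratio 1 requires all $k$ demands, and ratio 2 requires exactly $\lceil\log_2(k+1)\rceil$.*

**Proof.** By Theorem 1 with $r=0$, the condition is that $b\le\alpha a+1$ for all consecutive $a<b$ in $D$. Starting from 1, the largest number reachable with $\ell$ elements is $1+\alpha+\dots+\alpha^{\ell-1}$. □

## 4. Semidefinite relaxations

In this section we apply the hierarchy of Lasserre (2001) to $Q$. Polynomials in the variables $x(e)$ are taken modulo $x(e)^2=x(e)$. For an integer $t\ge0$, consider the linear functionals $\Psi$ on polynomials of degree at most $2t+1$ such that $\Psi[1]=1$ and

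$$\Psi[f^2g]\ge0\tag{6}$$

whenever $\deg f\le t$ and $g\ge0$ is one of the inequalities defining $Q$. Let $\mathrm{Las}_t(Q)$ be the set of the vectors $(\Psi[x(e)])_{e\in E}$. Thus $\mathrm{Las}_0(Q)=Q$. Adding (6) for $g=x(e)$ and $g=1-x(e)$ shows that it also holds for $g=1$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $k\ge3$, $n\ge4k$ and $t\ge0$,*

$$\max\Big\{1,\ \frac{c_0\,k}{1+t^2/n^2}\Big\}\ \le\ \rho_n(\mathrm{Las}_t(Q))\ \le\ \max\Big\{2,\ \frac{26\,k}{1+t^2/n^2}\Big\}.$$

*Moreover, if $0<\varepsilon\le\frac12$ and $t\ge2n\sqrt{k/\varepsilon}$, then the ratio is at most $1/(1-\varepsilon)$. Both upper bounds hold for all $n\ge k+1$.*

### 4.1. Upper bounds

We recover the demand of a node-cut one unit at a time. With $N$ edges in the node-cut, the $i$-th unit costs about $\sqrt{N/i}$ levels. This schedule is inspired by the quantum search for several marked items (Buhrman, Cleve, de Wolf, & Zalka, 1999).

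Let $C\subseteq E$. Call a linear functional $\Psi$, not necessarily normalized, *$(i,t)$-admissible for $C$* if (6) holds whenever $\deg f\le t$ and either $g=1$, or $g=x(C\setminus J)-1$ with $J\subseteq C$ and $|J|\le i-1$.

**Lemma 4.** *Let $0<\varepsilon\le\frac12$ and $N>0$, and put $h_i=\lceil\sqrt{2N/(\varepsilon i)}\,\rceil$. Suppose that $|C|\le N$, that $t\ge h_1+\dots+h_{i-1}$, and that $\Psi$ is $(i,t)$-admissible for $C$. Then*
$$\Psi[x(C)]\ge(1-\varepsilon)\,i\,\Psi[1].$$

**Proof.** Write $y=x(C)$. We first observe that a polynomial in $y$ of degree at most $h$ that is nonnegative on $[0,N]$ is a sum of squares of polynomials of degree at most $h$ in $x$. Indeed, up to a nonnegative constant, it is a product of at most $h$ factors. Each factor is either a quadratic that is nonnegative on $\mathbb R$, or a nonnegative combination of
$$y=\sum_{e\in C}x(e)^2\quad\text{and}\quad N-y=N-|C|+\sum_{e\in C}(1-x(e))^2 .$$
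In both cases it is a sum of squares of affine functions.

We now use induction on $i$. For $i=1$, take $f=1$ in (6). Suppose that the lemma holds for $i$, and let $\Psi$ be $(i+1,t)$-admissible with $t\ge h_1+\dots+h_i$. Put $h=h_i$ and $\mu=(1-\varepsilon)i$. With $T_h$ the Chebyshev polynomial of degree $h$, define

$$F(y)=\frac{N\,\big(1-T_h(1-2y/N)\big)}{2h^2y},\qquad H(y)=\frac{1-F(y)}{y}.$$

For $y=N\sin^2\theta$ we have $F(y)=\sin^2(h\theta)/(h\sin\theta)^2$. Hence $F(0)=1$, and $F$ and $H$ are polynomials of degree at most $h-1$. On $[0,N]$ they satisfy
$$0\le F\le1,\qquad H\ge0,\qquad yF\le N/h^2 .$$

By the observation above, the functional $w\mapsto\Psi[Fw]$ is $(i,t-h)$-admissible for $C$. The induction hypothesis gives

$$\Psi[yF]\ge\mu\,\Psi[F].\tag{7}$$

Likewise, for $e\in C$, the functional $w\mapsto\Psi[x(e)Hw]$ is $(i,t-h)$-admissible for $C\setminus\{e\}$. Since $x(e)\,x(C\setminus\{e\})=x(e)(y-1)$, we get $\Psi[x(e)H\cdot(y-1)]\ge\mu\,\Psi[x(e)H]$. Summing over $e\in C$ yields

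$$\Psi[(1-F)(y-1)]\ge\mu\,\Psi[1-F].\tag{8}$$

Adding (7) and (8), we obtain
$$\Psi[y]\ge(\mu+1)\Psi[1]-\Psi[F].$$
Finally, $N/h^2-yF$ is a sum of squares of polynomials of degree at most $h\le t$. So (7) gives
$$\Psi[F]\le\frac{N}{h^2\mu}\Psi[1]\le\varepsilon\,\Psi[1].$$
Therefore $\Psi[y]\ge(1-\varepsilon)(i+1)\Psi[1]$. □

**Proof of the upper bounds in Theorem 2.** Let $x\in\mathrm{Las}_t(Q)$ come from $\Psi$, and let $C$ be a node-cut of demand $d$. By Lemma 1, $\Psi$ is $(i,t)$-admissible for $C$ for every $i\le d$. Take $N=n^2/4\ge|C|$. As $i<n$ and $n\ge4$,
$$h_1+\dots+h_{i-1}\le i+n\sqrt{2i/\varepsilon}\le2n\sqrt{i/\varepsilon}.$$
Hence $x(C)\ge(1-\varepsilon)i$ whenever $i\le d$ and $t\ge2n\sqrt{i/\varepsilon}$. Taking $i=d$, Lemma 2 gives the bound $1/(1-\varepsilon)$.

For arbitrary $t$, take $\varepsilon=\frac12$ and $\sigma=\max\{2,\lfloor t^2/(8n^2)\rfloor\}$. Together with $x(C)\ge1$, the above gives $x(C)\ge\frac12\min\{d,\sigma\}$. By Lemma 2, the ratio is at most $\max\{2,2k/\sigma\}$. It remains to note that $1+t^2/n^2\le8\sigma+9\le13\sigma$. □

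### 4.2. Lower bounds

Our functionals will be expectations over random sets of links. Some of these sets violate an inequality of $Q$. We will show that a multiplier of low degree cannot concentrate on them.

We use the symmetrization of Minsky and Papert (1969) and the following variant of a construction of Špalek (2008). It has one more interpolation point than his, which makes the coefficients decay faster.

**Lemma 5.** *There is an integer $K\ge1$ with the following property. For every integer $m\ge2$ there are reals $\lambda_j$, $2\le j\le2m^2$, such that $\sum_jj|\lambda_j|\le K$ and*
$$h(0)=\sum_j\lambda_jh(j)$$
*for every polynomial $h$ of degree at most $m+1$.*

**Proof.** Use Lagrange interpolation at the $m+2$ points $4$, $6$ and $2i^2$, $1\le i\le m$, and put $\lambda_j=0$ elsewhere. Then

$$|\lambda_{2i^2}|=\frac{6}{(i^2-2)(i^2-3)}\cdot\frac{2\,(m!)^2}{(m-i)!\,(m+i)!}\le\frac{12}{(i^2-2)(i^2-3)}.$$

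So $\sum_i2i^2|\lambda_{2i^2}|$ is bounded independently of $m$. The equations $\sum_j\lambda_j=1$ and $\sum_jj\lambda_j=0$ then bound $\lambda_4$ and $\lambda_6$. □

Below we identify a set with its incidence vector.

**Lemma 6.** *Let $M$ be a set of even size $N\ge2$, and let $t\ge0$. There is a random set $X\subseteq M$ with $\mathbb E|X|\le120K(1+32t^2/N)$ such that*

$$\mathbb E\big[f(X)\,(|X\cap R|-1)\big]\ge0\tag{9}$$

*for every $R\subseteq M$ with $|R|\ge N/2$, and every polynomial $f$ of degree at most $2t$ that is nonnegative on $\{0,1\}^M$.*

**Proof.** Let $s=1+\lfloor32t^2/N\rfloor$ and $L=60Ks$. If $N\le2L$, take $X=M$. So assume that $N>2L$, and let $m=\lfloor\sqrt{N/(8s)}\rfloor$. Then
$$m\ge2,\qquad 2sm^2\le N/4,\qquad s(m+2)>2t .$$

*An interpolation inequality.* Consider the operator that maps $h(y)$ to $h(y)-\sum_j\lambda_jh(y+j)$. By Lemma 5, it annihilates the polynomials of degree at most $m+1$. As it commutes with differentiation, it lowers degrees by at least $m+2$. Its $s$-th power thus annihilates the polynomials of degree at most $2t$. Expanding this power, we obtain

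$$h(0)\le\sum_{2\le j\le N/4}\Lambda_jh(j),\qquad \Lambda_j=\sum_{i=1}^s\binom si\sum_{j_1+\dots+j_i=j}|\lambda_{j_1}\cdots\lambda_{j_i}|,\tag{10}$$

for every $h$ of degree at most $2t$ that is nonnegative at the integers of $[0,N/4]$.

Put $g(j)=(1+L/(2j))^{-j}$ and $w_j=5\Lambda_jg(j)$. The function $g$ is decreasing, and $g(i)\le(2i/L)^i$. All the indices $j_1,\dots,j_i$ in (10) are at least 2, so $i\le j_1+\dots+j_i\le j_1\cdots j_i$. Using $\binom si\le(\mathrm es/i)^i$, we get

$$\sum_jjw_j\le5\sum_{i=1}^s\binom si\Big(\frac{2i}{L}\Big)^iK^i\le5\sum_{i\ge1}\Big(\frac{2\mathrm e}{60}\Big)^i\le\frac12.\tag{11}$$

*The distribution.* Define $\nu(\ell)=0$ for $\ell<L$, $\nu(L)=1$, and

$$\nu(\ell)=\sum_{j:\ \ell-2j\le N/2}w_j\,\nu(\ell-2j)\quad\text{for }\ell>L.\tag{12}$$

Then $\nu$ is supported on the even integers of $[L,N]$. Choose $X$ with probability proportional to
$$\omega(X)=\nu(|X|)\Big/\binom N{|X|}.$$
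Let $S_0=\sum_\ell\nu(\ell)$ and $S_1=\sum_\ell(\ell-L)\nu(\ell)$. By (11) and (12),
$$S_1\le\sum_jw_j(S_1+2jS_0)\le S_1/2+S_0 .$$
Hence $\mathbb E|X|=L+S_1/S_0\le L+2\le2L$, as required.

*Proof of (9).* Fix $R$ and $f$. Call a set $X_0$ *bad* if $\omega(X_0)>0$ and $X_0\cap R=\emptyset$. Only bad sets contribute negatively to (9).

Let $X_0$ be bad. Its size $\ell_0$ is even and lies in $[L,N/2]$. Split $M\setminus X_0$ into two halves of size $b=(N-\ell_0)/2\ge N/4$, the first of which is contained in $R$. For $0\le j\le b$, let $h(j)$ be the average of $f$ over the sets obtained from $X_0$ by adding $j$ elements of each half.

A monomial with $i_1$ variables in the first half and $i_2$ in the second has average $\binom j{i_1}\binom j{i_2}\big/\big(\binom b{i_1}\binom b{i_2}\big)$. So $h$ is given by a polynomial of degree at most $2t$, and $h(0)=f(X_0)$. By Vandermonde's identity and log-concavity, $\binom{2b}{2j}\le(2j+1)\binom bj^2$. Thus (10) yields

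$$f(X_0)\le\sum_j\frac{(2j+1)\Lambda_j}{\binom{N-\ell_0}{2j}}\sum_{\substack{X\supseteq X_0,\ |X|=\ell_0+2j\\ |X\cap R|\ge j}}f(X).\tag{13}$$

We multiply (13) by $\omega(X_0)$, sum over the bad sets, and bound the coefficient of a given $f(X)$ on the right. Let $\ell=|X|$, fix $j$ with $2\le j\le|X\cap R|$, and put $\ell_0=\ell-2j$. Only $L\le\ell_0\le N/2$ can contribute. Since $|X\setminus R|\le\ell_0+j$, the set $X$ contains at most $\binom{\ell_0+j}{\ell_0}$ bad sets of size $\ell_0$. Moreover,

$$\binom N{\ell_0}\binom{N-\ell_0}{2j}=\binom N\ell\binom\ell{\ell_0},\qquad
\frac{\binom{\ell_0+j}{\ell_0}}{\binom{\ell}{\ell_0}}=\prod_{i=1}^j\frac{j+i}{\ell_0+j+i}\le g(j).$$

Also $2j+1\le5(j-1)\le5(|X\cap R|-1)$. If $|X\cap R|\ge2$, the coefficient of $f(X)$ is therefore at most

$$\frac{|X\cap R|-1}{\binom N\ell}\sum_{j:\ \ell-2j\le N/2}w_j\,\nu(\ell-2j)\ \le\ (|X\cap R|-1)\,\omega(X).$$

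Otherwise it is zero. Consequently,
$$\sum_{X_0\text{ bad}}\omega(X_0)f(X_0)\le\sum_{X:\,|X\cap R|\ge2}\omega(X)f(X)\,(|X\cap R|-1),$$
which is (9). □

**Proof of the lower bound in Theorem 2.** Let $q=2\lfloor(n-1)/4\rfloor$, so that $q\ge2k-2$ and $q\ge n/3$. Take a $(k-1)$-instance on the complete graph with $|A|,|B|\ge q$. Let $M'$ consist of the $N=q^2$ links between $q$ fixed nodes of $A$ and $q$ fixed nodes of $B$.

Apply Lemma 6 to $M'$. Let $\Psi$ be the expectation over the edge set formed by $X$ and all the free edges. Condition (6) is immediate for the inequalities that hold on all of $\Phi$. By Lemma 3, the remaining inequalities of $Q$ are $x(M_Y)\ge1$ with $|Y|=k-2$. For these, $R=M_Y\cap M'$ has at least $q^2-(k-2)q\ge N/2$ elements, so (6) follows from (9). Hence
$$v(\mathrm{Las}_t(Q),c)\le120K(1+288\,t^2/n^2),$$
whereas $v(P,c)=k-1$. The ratio is also at least 1, by Lemma 3. □

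When $k$ is fixed, a sublinear number of levels does not even improve the leading constant.

**Theorem 3.** *If $k$ is fixed and $t=o(n)$, then $\rho_n(\mathrm{Las}_t(Q))\to k-1$ as $n\to\infty$.*

**Proof.** The ratio is at most $\rho_n(Q)\le k-1$. For the converse, use the instance of the previous proof and fix an integer $L\ge k$. The set $M'$ splits into $q$ matchings of size $q$. So it contains $b=q\lfloor q/L\rfloor$ disjoint matchings of size $L$, which we call *blocks*. Note that $t^2/b\to0$.

We use an argument of Ehlich and Zeller (1964). Let $h$ have degree at most $2t$, and let $\|h\|$ be the maximum of $|h|$ on $[0,b]$. Markov's inequality gives $|h'|\le8t^2\|h\|/b$ on this interval. Every point of the interval is within distance 1 of $\{1,\dots,b\}$. Hence, for large $n$,
$$|h(0)|\le\|h\|\le\Lambda\max_{j=1,\dots,b}|h(j)|,\qquad\Lambda=(1-8t^2/b)^{-1}.$$
By the Hahn–Banach theorem, there are reals $\xi_1,\dots,\xi_b$ with $\sum_j|\xi_j|\le\Lambda$ such that $h(0)=\sum_j\xi_jh(j)$ for all such $h$.

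Give mass 1 to the empty set. For each $j\ge1$, spread mass $|\xi_j|/(j(L-k+1))$ uniformly over the unions of $j$ blocks. Let $f$ be nonnegative on the 0–1 vectors and of degree at most $2t$, and let $h(j)$ be its average over the unions of $j$ blocks. As before, $h$ is a polynomial of degree at most $2t$.

If $|Y|=k-2$, then $Y$ meets at most $k-2$ links of each block. A union $X$ of $j\ge1$ blocks thus satisfies $|X\cap M_Y|-1\ge j(L-k+1)$. So the weighted sum of $f(X)(|X\cap M_Y|-1)$ is at least
$$-h(0)+\sum_j|\xi_j|h(j)\ge0 .$$
The total mass is at least 1. After normalizing, we obtain a point of $\mathrm{Las}_t(Q)$ of weight at most $\Lambda L/(L-k+1)$. Let $n\to\infty$, and then $L\to\infty$. □

**Remark 1.** The lower bounds of Theorems 1–3 survive a natural strengthening of the starting relaxation. For each $Z$ with $k-|Z|\in D$, add all the inequalities valid for the $(k-|Z|)$-edge-connected spanning subgraphs of $G\setminus Z$. These include the node-partition and SP-node-partition inequalities of Mahjoub et al. (2017) for those sets $Z$. They also include all the partition-type inequalities separated in their algorithm, which have $Z=\emptyset$.

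Indeed, by Lemma 3, each $Z$ imposes at most one inequality (3) on $\Phi$. That inequality alone defines an integral polytope in $\Phi$, so the additions do not change $Q_D\cap\Phi$. The proof of the lower bound in Theorem 1 takes place inside this face. The distributions used for Theorems 2 and 3 are supported on $\Phi$, so (6) extends to the added inequalities by Farkas' lemma.

## 5. Separation and formulation size

The polytope $P$ can be separated by maximum flow computations (Grötschel, Monma, & Stoer, 1995; Mahjoub et al., 2017). The same flows give an extended formulation of polynomial size. We now show that $Q$, although defined by fewer inequalities, is harder in both respects.

On a $(k-1)$-instance, separation amounts to covering links of maximum total value with $k-2$ nodes. This partial cover problem is known to be NP-hard in bipartite graphs (Apollonio & Simeone, 2014; Joret & Vetta, 2015). We give a direct reduction, which also yields the size bound by the method of Fiorini, Massar, Pokutta, Tiwary, and de Wolf (2015).

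**Theorem 4.** *Let $G$ be the complete graph on $10m+1$ nodes and $k=3m+2$, where $m\ge3$.*

1. *Given $m$ and a rational vector $x$, deciding whether $x\notin Q(G,k)$ is NP-complete.*
2. *Every linear extended formulation of $Q(G,k)$ has at least $(3/2)^{m-1}$ inequalities.*

**Proof.** View $G$ as a $(k-1)$-instance with
$$A=\{a_i,a_i',a_i'':1\le i\le2m\},\qquad B=\{b_i,b_i':1\le i\le2m\}.$$
Let $\gamma$ assign values in $[0,1]$ to the edges of the complete graph on $\{1,\dots,2m\}$, and let $0<\beta\le1$. Define $w$ on the links as follows.

- The four edges of each path $a_i'b_ia_ib_i'a_i''$ get the values $1,2,2,1$, in this order.
- For $i\ne j$, the link $a_ib_j$ gets $\gamma(ij)$.
- All the other links get 0.

Let $x\in\Phi$ equal $w/(2m+\beta)$ on the links. By Lemma 3, $x\in Q$ if and only if $w(M_Y)\ge2m+\beta$ for all $Y\subseteq A\cup B$ with $|Y|=3m$.

On one path, add the value of the edges missed by $Y$ to twice the number of its nodes in $Y$. The result is an integer that is at least 4. It equals 4 only if $Y$ meets the path in $\{a_i\}$ or in $\{b_i,b_i'\}$. Summing over the paths gives $w(M_Y)\ge2m+1$, unless $Y$ is one of the sets
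$$Y_I=\{b_i,b_i':i\in I\}\cup\{a_i:i\notin I\},\qquad |I|=m .$$
For these sets, $w(M_{Y_I})=2m+\gamma(\delta(I))$, where $\delta(I)$ is the cut induced by $I$. Hence

$$x\in Q\iff\gamma(\delta(I))\ge\beta\ \text{ for all }I\text{ with }|I|=m.\tag{14}$$

1. It is NP-complete to decide whether a graph on $2m$ nodes has a bisection with fewer than $h$ edges (Garey, Johnson, & Stockmeyer, 1976). Take $\beta=1$, and let $\gamma$ be $1/h$ on the edges of that graph and 0 elsewhere. Then (14) gives the reduction. A violated inequality certifies membership in NP.

2. Represent each bisection by its side $I$ with $2m\notin I$, and let $S=I\cap\{1,\dots,m-1\}$. Every subset $S$ of $\{1,\dots,m-1\}$ arises in this way. Let $\chi$ be the incidence vector of $\delta(I)$. For distinct $i,j\le m-1$, the indicator of $i\in S$ is $\chi(i,2m)$, and that of $i,j\in S$ is
$$\tfrac12\big(\chi(i,2m)+\chi(j,2m)-\chi(i,j)\big).$$
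So for each $T\subseteq\{1,\dots,m-1\}$ there is an edge vector $\varphi_T$ such that, for all bisections,
$$1+\varphi_T(\delta(I))=(1-|S\cap T|)^2 .$$
Choose $\kappa\ge1$ with $\varphi_T+\kappa\ge0$. Put $\gamma=\eta(\varphi_T+\kappa)$ and $\beta=\eta(\kappa m^2-1)$, with $\eta>0$ small enough. Every bisection has $m^2$ edges, so
$$\gamma(\delta(I))-\beta=\eta\,(1-|S\cap T|)^2 .$$
By (14), the resulting point lies in $Q$. Its slack in $x(M_{Y_I})\ge1$ is $\eta(1-|S\cap T|)^2/(2m+\beta)$.

Thus, up to a positive scaling of its columns, the matrix $\big((1-|S\cap T|)^2\big)_{S,T}$ consists of slacks of points of $Q$ in inequalities of $Q$. The nonnegative rank of such a matrix is a lower bound on the number of inequalities in any extended formulation (Yannakakis, 1991). For this matrix it is at least $(3/2)^{m-1}$ (Kaibel & Weltge, 2015). □

Finally, branching does not remove the need for many inequalities.

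**Theorem 5.** *Let $N\ge k+1$. There is an instance on $2N+1$ nodes for which one inequality of $P$ proves optimality, while every subsystem of $Q$ with the correct 0–1 optimum contains at least $\binom N{k-2}$ inequalities.*

**Proof.** Take the $(k-1)$-instance with $|A|=|B|=N$ in which $M$ is a perfect matching between $A$ and $B$. The inequality $x(M)\ge k-1$ proves optimality.

Let $J\subseteq M$ with $|J|=k-2$. The free edges together with $J$ have weight $k-2$. By Lemma 3, the only inequality of $Q$ that they violate is $x(M\setminus J)\ge1$. The subsystem must therefore contain this inequality, for each $J$. □

## 6. Conclusion

We have measured how far the equivalence theorem of Mahjoub et al. (2017) extends beyond integer solutions. In the worst case over large graphs, the restricted formulation loses a factor $k-1$. Recovering the full relaxation takes exactly $k-2$ rounds of Chvátal–Gomory or split cuts. For large $k$ and $n\ge4k$, recovering its bound within a factor 2 takes $\Theta(n\sqrt k)$ levels of the Lasserre hierarchy. The same factor is achieved by retaining $\lceil\log_2(k+1)\rceil$ suitable deletion sizes.

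The weights of our instances violate the triangle inequality, so the lower bounds on the ratios do not apply to the Euclidean test instances of that paper. We have also not determined the level at which $\mathrm{Las}_t(Q)$ becomes contained in $P$. It would be interesting to know whether $O(n\sqrt k)$ levels suffice for this.
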